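# A Counting Proof of False Discovery Rate Control for DP-AdaPT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xia and Cai (2023) showed that their DP-AdaPT procedure controls the false discovery rate in finite samples when the null $p$-values are independent and mirror-conservative. We give a short, self-contained proof of this theorem under the same assumptions, for an arbitrary rule of updating the thresholds. It rests on two observations: 1) the effect of the added noise is settled by a one-line factorization of a density, and 2) the procedure is a program that is told the number of large $p$-values and never looks up which of the masked values are large. Running this program once with the number lowered by one gives the bound by double counting. No martingale, optional stopping theorem, binomial calculation or comparison of leave-one-out thresholds is needed.

*Key words and phrases: false discovery rate; differential privacy; masking; double counting.*

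## 1 Introduction

### 1.1 Differential privacy

Differential privacy (Dwork et al., 2006) limits what a published analysis can reveal about any one participant, usually by adding noise. The noise must grow with the number of statistics released. Private multiple testing methods therefore select a few promising hypotheses and release noisy $p$-values for those alone (Dwork et al., 2021). Selection and noise both change the distribution of the $p$-values, so classical error guarantees have to be proved again.

### 1.2 False Discovery Rate Control

If a procedure rejects $R$ hypotheses, of which $V$ are true nulls, its false discovery rate (Benjamini and Hochberg, 1995) is $\mathrm{FDR}=\mathbb E[V/(R\vee1)]$. The AdaPT procedure of Lei and Fithian (2018) estimates $V$ by counting the $p$-values in the mirror image of the rejection region. It assumes that each null $p$-value is *mirror-conservative*:

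$$
\mathbb P(p\in[a_1,a_2])\le \mathbb P(p\in[1-a_2,1-a_1]),\qquad 0\le a_1\le a_2\le 1/2. \tag{1.1}
$$

DP-AdaPT (Xia and Cai, 2023) runs AdaPT after a noisy selection and a noisy release. The main result of that paper, its Theorem 4, is that the FDR still does not exceed the nominal level. This is the theorem we prove. The privacy statements of that paper are separate results, which we neither use nor reprove.

### 1.3 Related Work and Contributions

The proof of Xia and Cai has three parts. A decomposition of measures and a convolution calculation show that noise preserves (1.1). A chain of $\sigma$-fields then follows the rounds of selection and of unmasking. Finally, the key expectation is bounded by citing Lemma 2 of Lei and Fithian (2018). That lemma has its own optional stopping proof, in the tradition of Storey et al. (2004) and Barber and Candès (2015).

The closest earlier argument to ours is the leave-one-out proof for knockoffs by Barber et al. (2020). We take from it the idea of flipping one null sign and ending with a sum of fractions that is at most one. That proof concerns a fixed ordering of the hypotheses. It defines an auxiliary threshold for every hypothesis and needs a separate lemma comparing these thresholds. Deng and Fu (2026) discuss three proofs for the fixed ordering. Deng et al. (2023) apply the leave-one-out method to a joint mirror procedure, and Gui et al. (2026) apply it to adaptive screening, again with an auxiliary run for every hypothesis. The screening order of Gui et al. does not use the counts of masked signs, whereas the thresholds of DP-AdaPT may depend on those counts in any way.

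Our contribution is to treat the initial count as a separate input to the procedure, a device we have not seen used for this purpose. A single auxiliary run then serves all hypotheses, so there are no thresholds or stopping times to compare. The dependence of the thresholds on the counts also needs no extra argument. We rely only on the familiar fact that a decision tree is unaffected by a bit it does not read. The bookkeeping identity (3.1) below is essentially the one in the proof of Lemma 1 of Lei and Fithian (2018). The final count resembles the classical count of edges between adjacent levels of the Boolean lattice.

Section 2 recalls the procedure. Section 3 states two lemmas and the theorem, Section 4 works through a small example, and Section 5 records some extensions. Complete proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Noisy Transformation

There are $n$ hypotheses, with $p$-values $p_i$ and side information $x_i$. The $x_i$ are treated as fixed, and $\mathcal H_0$ is the set of true nulls. Write $M_i=\min(p_i,1-p_i)$.

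Let $G$ be a continuous distribution function with $G(-y)=1-G(y)$ that increases strictly from $0$ to $1$ on $[-U,U]$, where $0<U\le\infty$. Its inverse $G^{-1}:[0,1]\to[-U,U]$ satisfies $G^{-1}(1-u)=-G^{-1}(u)$. The noisy $p$-values are

$$
\tilde p_i=G(Y_i),\qquad Y_i=G^{-1}(p_i)+Z_i, \tag{2.1}
$$

where the $Z_i$ are centered Gaussian variables with positive variance, independent of one another and of the $p$-values. The size of the variance plays no role here. We draw $Z_i$ in advance for every $i\le n$, although only some of the $\tilde p_i$ are released.

### 2.2 The DP-AdaPT Algorithm

**Algorithm 1** (Xia and Cai, 2023). Fix a level $\alpha$, a size $m\le n$ and an initial threshold function $s_0\le1/2$.

1. *Selection.* In each round $j=1,\dots,m$, select the remaining index $i$ that minimizes $G\{G^{-1}(M_i)+Z_{ij}\}$, where the $Z_{ij}$ are fresh Gaussian noises. Let $\mathcal P$ be the selected set.
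2. *Release.* Form $\tilde p_i$ by (2.1) for $i\in\mathcal P$.
3. *Testing.* For $t=0,1,\dots$, compute
$$
R_t=|\{i\in\mathcal P:\tilde p_i\le s_t(x_i)\}|,\qquad A_t=|\{i\in\mathcal P:\tilde p_i\ge1-s_t(x_i)\}|.
$$
If $1+A_t\le\alpha(R_t\vee1)$, stop and reject the hypotheses counted by $R_t$. Otherwise choose a new threshold function $s_{t+1}\le s_t$.

An index is *masked* at step $t$ if it is counted by $R_t$ or $A_t$. The choice of $s_{t+1}$ may depend in any way on:

- the side information, and the thresholds and counts so far;
- the unordered pairs $\{\tilde p_i,1-\tilde p_i\}$ for $i\in\mathcal P$;
- the values $\tilde p_i$ of the unmasked indices in $\mathcal P$.

A run that never stops rejects nothing. By *auxiliary randomness* we mean the $Z_{ij}$ and any random seed used for ties or updates. It is independent of $(p_i,Z_i)_{i\le n}$.

The condition $s_0\le 1/2$ is the usual convention that places the rejection region and its mirror image on opposite sides of $1/2$. The proof of Xia and Cai uses it implicitly.

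## 3 Methodology

### 3.1 Private p-value

Selection looks at $M_i$, and masking reveals a function of $|Y_i|$. The first lemma says that, given both, a null $\tilde p_i$ is at least as likely to be large as to be small.

**Lemma 1.** *Let $p$ satisfy (1.1) and put $M=\min(p,1-p)$. Let $Z$ be independent of $p$, with an even density $\varphi$ that is nonincreasing on $[0,\infty)$. Then $Y=G^{-1}(p)+Z$ satisfies*
$$
\mathbb P\big(Y>0\,\big|\, M,|Y|\big)\ge 1/2\quad\text{almost surely.}
$$

The proof is in Appendix A. Averaging over $M$ shows that $G(Y)$ is mirror-conservative, which is Theorem 1 of Xia and Cai (2023).

The conditioning on $M$ matters. The original proof of the FDR bound drops it through an equality that does not hold in general. For example, if $p\ge1/2$ and $Z\sim N(0,\sigma^2)$, the conditional odds of $Y>0$ are $\exp\{2G^{-1}(1-M)|Y|/\sigma^2\}$, which depend on $M$. Lemma 1 supplies the inequality that is needed at that step.

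### 3.2 The Testing Step with a Shifted Count

We next consider Step 3 alone. Fix the set $\mathcal P$, a deterministic update rule, and numbers $u_i\in[0,1/2)$ for $i\in\mathcal P$. Suppose that the only randomness is a set $B\subseteq\mathcal P$, with

$$
\tilde p_i=1-u_i\ \text{ for } i\in B,\qquad \tilde p_i=u_i\ \text{ for } i\notin B .
$$

The masked sets $C_t=\{i\in\mathcal P:u_i\le s_t(x_i)\}$ decrease with $t$. The counts are $A_t=|B\cap C_t|$ and $R_t=|C_t\setminus B|$, and so

$$
A_t=|B|-|B\setminus C_t|,\qquad R_t=|C_t|-A_t. \tag{3.1}
$$

Thus every count can be computed from the unmasked values and the single number $|B|$. This is the key to the second lemma.

**Lemma 2.** *In this setting, suppose that $\pi(S)=\mathbb P(B=S)$ satisfies*
$$
\pi(S)\le\pi(S\cup\{i\})\qquad\text{for all } i\in\mathcal H_0\cap\mathcal P,\ \ S\subseteq\mathcal P\setminus\{i\}. \tag{3.2}
$$
*Then Step 3 has $\mathrm{FDR}\le\alpha$.*

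The proof is in Appendix B. Its idea is that if we move a rejected index into $B$ but keep announcing the old value of $|B|$, the procedure cannot notice the change.

### 3.3 FDR Control

**Theorem 1** (Xia and Cai, 2023, Theorem 4). *Suppose that each $p_i$ with $i\in\mathcal H_0$ satisfies (1.1), and that these $p_i$ and the vector $(p_j)_{j\notin\mathcal H_0}$ are mutually independent. Then Algorithm 1 has $\mathrm{FDR}\le\alpha$.*

The proof, in Appendix C, checks that Lemma 1 gives (3.2). As in the original theorem, the null distributions may differ and may have atoms. The non-null $p$-values may have any joint distribution, and no model is assumed for the thresholds.

## 4 Numerical Illustration

The proof of Lemma 2 attaches a set $D(T)$ to each $T\subseteq\mathcal P$. It consists of the members of $T$ still masked at the end when Step 3 is run on $B=T$, with $|T|-1$ in place of the term $|B|$ in (3.1).

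Take three null hypotheses and $\alpha=1/2$. Let all three start masked, and unmask them in the order $1,2,3$.

| $B$ | Rejected set | $D(B)$ |
|---|---|---|
| $\emptyset$ | $\{1,2,3\}$ | $\emptyset$ |
| $\{1\}$ | $\{2,3\}$ | $\{1\}$ |
| $\{2\}$ or $\{1,2\}$ | $\emptyset$ | $\{2\}$ |
| $\{3\}$ or $\{1,3\}$ | $\emptyset$ | $\{3\}$ |
| $\{2,3\}$ or $\{1,2,3\}$ | $\emptyset$ | $\emptyset$ |

There are five pairs $(S,i)$ such that $i$ is rejected when $B=S$. Adding $i$ to $S$ sends them to the five pairs $(T,i)$ with $i\in D(T)$. For uniformly distributed $B$, the FDR is $1/4$, and the proof bounds it by $\alpha\,\mathbb P(D(B)\ne\emptyset)=5/16$.

## 5 Discussion

The proof uses little about the noise. The release noise needs only an even density that is nonincreasing on $[0,\infty)$, so the Laplace version of DP-AdaPT is covered. The selection may be any function of $(M_i)_{i\le n}$ and auxiliary randomness. This is useful because Kuang et al. (2026) have questioned the privacy accounting for Gaussian selection noise, and use Gumbel noise in their own method. Theorem 1 and its proof are unchanged by that substitution.

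Independence enters only through (3.2). If (3.2) holds with a factor $\kappa$ on its right side, the same count gives $\mathrm{FDR}\le\kappa\alpha$.

## Appendix

### A Proof of Lemma 1

Condition (1.1) says that $\mathbb P(M\in I,\ p\le1/2)\le\mathbb P(M\in I,\ p\ge1/2)$ for closed intervals $I\subseteq[0,1/2]$. By regularity of finite measures, the same holds for Borel sets $I$. Hence $q:=\mathbb P(p\ge1/2\mid M)\ge1/2$ almost surely.

Condition on $M$ and put $w=G^{-1}(1-M)\ge0$. Then $G^{-1}(p)$ equals $w$ with probability $q$ and $-w$ otherwise. If $w=\infty$, then $|Y|=\infty$ and the probability in the lemma is $q$. If $w<\infty$, then $Y$ has conditional density $h(y)=q\,\varphi(y-w)+(1-q)\,\varphi(y+w)$. For $y>0$ we have $|y-w|\le y+w$, and so

$$
h(y)-h(-y)=(2q-1)\{\varphi(y-w)-\varphi(y+w)\}\ge0 .
$$

The probability in the lemma is therefore $h(|Y|)/\{h(|Y|)+h(-|Y|)\}\ge1/2$. $\qquad\blacksquare$

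### B Proof of Lemma 2

For an integer $k$ and a set $S\subseteq\mathcal P$, run Step 3 on $B=S$, but in both the stopping rule and the updates use the counts

$$
A_t=k-|S\setminus C_t|,\qquad R_t=|C_t|-A_t .
$$

Let $C(k,S)$ be the masked set when the stopping rule is first met. Put $C(k,S)=\emptyset$ if this never happens, including the case that the run reaches an undefined update. By (3.1), the choice $k=|S|$ gives the true procedure, which rejects $C(|S|,S)\setminus S$.

For fixed $k$, the run looks up whether $i\in S$ only when $i$ is unmasked. Since the masked sets decrease, an index in $C(k,S)$ is never looked up. Changing its membership therefore leaves the whole run unchanged:

$$
i\in C(k,S)\quad\Longrightarrow\quad C(k,S\cup\{i\})=C(k,S). \tag{B.1}
$$

For $T\subseteq\mathcal P$ define

$$
D(T)=T\cap C(|T|-1,\,T).
$$

Suppose that the true procedure rejects $i$ when $B=S$, with final counts $A(S)$ and $R(S)\ge1$. Put $T=S\cup\{i\}$. Then $|T|-1=|S|$, so (B.1) gives $C(|T|-1,T)=C(|S|,S)$. Thus $D(T)$ consists of $i$ and the $A(S)$ masked members of $S$. By the stopping rule,

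$$
i\in D(T),\qquad |D(T)|=1+A(S)\le\alpha R(S).
$$

The map $(S,i)\mapsto(T,i)$ is injective, and (3.2) gives $\pi(S)\le\pi(T)$ when $i$ is null. Hence, with empty sums equal to zero,

$$
\mathrm{FDR}=\sum_S\ \sum_{\substack{i\in\mathcal H_0\text{ rejected}\\ \text{when }B=S}}\frac{\pi(S)}{R(S)}
\ \le\ \alpha\sum_T\sum_{i\in D(T)}\frac{\pi(T)}{|D(T)|}
\ \le\ \alpha\sum_T\pi(T)=\alpha. \qquad\blacksquare
$$

### C Proof of Theorem 1

Condition on the collection $W$ formed by $(M_j,|Y_j|)_{j\le n}$ and the auxiliary randomness. This fixes $\mathcal P$, the update rule and the numbers $u_j=G(-|Y_j|)$. Almost surely no $Y_j$ is zero, so every $u_j<1/2$. We are therefore in the setting of Section 3.2, with $B=\{j\in\mathcal P:Y_j>0\}$ and $\pi(S)=\mathbb P(B=S\mid W)$.

For $i\in\mathcal H_0$, the pair $(p_i,Z_i)$ is independent of the collection of all other pairs and the auxiliary randomness. By Lemma 1,

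$$
\mathbb P\big(Y_i>0\,\big|\,W,(Y_j)_{j\ne i}\big)=\mathbb P\big(Y_i>0\,\big|\,M_i,|Y_i|\big)\ge1/2 .
$$

The conditioning variables on the left determine $B\setminus\{i\}$. So, if $i\in\mathcal P$ and $S\subseteq\mathcal P\setminus\{i\}$,

$$
\pi(S\cup\{i\})\ \ge\ \tfrac12\,\mathbb P(B\setminus\{i\}=S\mid W)\ =\ \tfrac12\{\pi(S)+\pi(S\cup\{i\})\}.
$$

This is (3.2). Lemma 2 gives $\mathbb E[V/(R\vee1)\mid W]\le\alpha$ almost surely, and taking expectations proves the theorem. $\qquad\blacksquare$
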